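# Pessimism Explores: Reversing the Sign of Online Value-Incentivized Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-incentivized preference optimization (VPO) biases the Bradley–Terry likelihood by a calibrated value function. The sign of the bias is meant to select optimism online and pessimism offline. We study what happens when the *offline* sign is used in VPO's own online protocol, where both responses are drawn from the current policy.

The roles turn out to be reversed. Let $\beta$ be the KL coefficient. With the optimistic sign, the regret on two responses can be linear for $e^{\Omega(1/\beta)}$ rounds, however the incentive weight and the calibration policy are adapted. With the pessimistic sign, the regret is $\widetilde O(d^2\sqrt{T/\beta})$ over mixtures of $d$ base policies, on arbitrary prompt and response spaces. For $K$ responses it is $\widetilde O(K/\beta)$, which is minimax optimal up to logarithmic factors, and each update is an unconstrained convex program. We also determine the effect of the calibration policy: after tuning, the worst-case regret is $\widetilde\Theta\big(1/(\beta\min_y\pi_{\rm cal}(y))\big)$.

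## 1 Introduction

Reinforcement learning from human feedback (RLHF) fits a policy to pairwise comparisons, which are either given in advance or collected during training. The usual prescription is pessimism in the first case and optimism in the second. Cen et al. (2024) expressed both through one objective, VPO. Its pessimistic version adds to the direct preference optimization (DPO) loss a supervised term that pulls the policy toward a calibration policy $\pi_{\rm cal}$. Its optimistic version subtracts that term.

With scalar rewards, a deterministic policy still learns about the action that it plays. In online VPO, a deterministic policy compares a response with itself and learns nothing, and the optimistic sign favors nearly deterministic policies. Accordingly, the online guarantee of Cen et al. contains a factor exponential in $1/\beta$, and Li and Yan (2025) showed that this factor cannot be removed.

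The pessimistic sign keeps the policy random, but it is designed to stop the policy from moving toward uncertain responses. It also forces no exploration, since a response that loses often enough is essentially never sampled again. This leads to our question:

> *Can the pessimistic VPO objective, with no bonus and no change to the sampler, explore efficiently on its own data?*

### 1.1 Our contributions

The answer is yes for two natural policy classes. Here the reward range is treated as a constant.

**(i) An exponential separation between the signs.** Over mixtures of $d$ base policies, the pessimistic sign has regret $\widetilde O(d^2\sqrt{T/\beta})$ (Theorem 1). Already for $d=2$, the optimistic sign has regret $\Omega(\min\{T,e^{1/(8\beta)}\})$ under every adaptive choice of its parameters (Proposition 1).

**(ii) Minimax optimality.** With $K$ responses and unrestricted policies, the pessimistic sign has regret $\widetilde O(K/\beta)$ (Theorem 2). No algorithm improves on this by more than logarithmic factors, even if it chooses its comparisons freely.

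**(iii) The choice of calibration policy.** Cen et al. ask how $\pi_{\rm cal}$ should be chosen. For the reversed algorithm, our upper and lower bounds match up to logarithmic factors and depend on $\pi_{\rm cal}$ only through its smallest probability (Theorem 2 and Proposition 2).

### 1.2 Related work

**Exploration in online RLHF.** XPO (Xie et al., 2024) also uses the optimistic sign, but draws one response from another policy. Li and Yan (2025) proved an exponential lower bound for VPO with certain fixed calibration policies. Proposition 1 uses the same collapse mechanism and extends it to all adaptive choices. By changing the sampler and the calibration while keeping optimism, they obtain regret of order $T^{(\beta+1)/(\beta+2)}$. Their bound is polynomial in the reward range, whereas ours, like that of Cen et al., are exponential in it.

**Fast rates under KL regularization.** With explicit bonuses, the regret under preference feedback is of order $\beta^{-1}$ times the product of an eluder dimension and a metric entropy (Wu et al., 2026). For $K$ responses this is $\widetilde O(K^2/\beta)$. Guarantees for greedy sampling are exponential in $1/\beta$ (Wu et al., 2025; Wang et al., 2026) or require batches above a coverage threshold (Kim et al., 2026). Ji et al. (2026) established the rate $\widetilde\Theta(K/\beta)$ for *scalar* rewards using upper confidence bounds. Theorem 2 reaches that rate from comparisons and without optimism, at the price of a larger power of the logarithm.

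**Supervised terms and barriers.** DPO with a supervised term has been analyzed as an offline method (Cen et al., 2024; Liu et al., 2024; Huang et al., 2024). The term is a logarithmic barrier, a familiar device in policy optimization (Agarwal et al., 2014, 2021). Here it biases the reward estimate, and the policy remains the exact Gibbs policy of that estimate.

Our proofs borrow three standard tools: comparing an estimator with its mixture with the truth (van de Geer, 2000), region growing (Leighton and Rao, 1999), and the stability analysis of follow-the-leader (Hazan et al., 2007).

## 2 Preliminaries

**KL-regularized RLHF.** Prompts $x\in\mathcal X$ are drawn from $\rho$. Response $a\in\mathcal Y$ is preferred to $b\in\mathcal Y$ with probability $\sigma(r^\star(x,a)-r^\star(x,b))$, where $\sigma$ is the logistic function. Write $\mathbb E_\pi$ for the expectation over $x\sim\rho$ and $y\sim\pi(\cdot|x)$, and let
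$$J(r,\pi)=\mathbb E_\pi\big[r-\beta\log(\pi/\pi_{\rm ref})\big],\qquad J^\star(r)=\max_\pi J(r,\pi)=\beta\,\mathbb E_x\log\sum_y\pi_{\rm ref}(y|x)e^{r(x,y)/\beta}.$$
Each policy $\pi$ is optimal for its implicit reward $r_\pi=\beta\log(\pi/\pi_{\rm ref})$ (Rafailov et al., 2023). Let $\pi^\star$ be optimal for $r^\star$. After a prompt-dependent shift, we may take $r^\star=r_{\pi^\star}$.

**On-policy protocol.** In round $t$ the learner chooses $\pi_t$, receives $x_t\sim\rho$, draws $a_t,b_t$ independently from $\pi_t(\cdot|x_t)$, and observes $o_t=\mathbf 1\{a_t\succ b_t\}$. For a function $h$, put $\Delta_th=h(x_t,a_t)-h(x_t,b_t)$. The loss in round $t$ is
$$\ell_t(r)=-o_t\log\sigma(\Delta_tr)-(1-o_t)\log\sigma(-\Delta_tr).$$
We write $r_t=r_{\pi_t}$, and $u_t=r_t-r^\star=\beta\log(\pi_t/\pi^\star)$ for the reward error. Then
$$\mathsf{Regret}=\sum_{t=1}^Tg_t,\qquad g_t=J^\star(r^\star)-J(r^\star,\pi_t)=\mathbb E_{\pi_t}u_t .$$

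**The VPO objective.** Abbreviate $\nu=\pi_{\rm cal}$. The value of $r$ after centering under $\nu$ is $\Psi(r)=J^\star(r)-\mathbb E_\nu r$. Up to a constant, $\Psi(r_\pi)=\beta\,\mathbb E_x\mathsf{KL}(\nu\|\pi)$. Over a policy class $\Pi$, VPO computes
$$\pi_t\in\arg\min_{\pi\in\Pi}\Big\{\sum_{s<t}\ell_s(r_\pi)-\mathsf{sign}\cdot\alpha\,\Psi(r_\pi)\Big\}.\tag{1}$$
Cen et al. take $\mathsf{sign}=+1$ online and $\mathsf{sign}=-1$ offline.

**Assumption 1.** We have $0<\beta\le1$ and $\|r^\star\|_\infty,\|r_\nu\|_\infty\le C$ for some $C\ge1$.

The condition on $\nu$ holds for $\nu=\pi_{\rm ref}$. It holds for uniform $\nu$ whenever $\pi_{\rm ref}\ge e^{-C/\beta}$. Throughout, $\lesssim$ hides factors $e^{O(C)}$, and $\widetilde O$ also hides logarithms.

## 3 Online RLHF with the Pessimistic Sign

### 3.1 General framework

We run the offline update inside the online loop.

> **Algorithm 1 (pessimistic VPO for online RLHF).** For $t=1,\dots,T$:
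>
> 1. Compute $\displaystyle\pi_t\in\arg\min_{\pi\in\Pi}\Big\{\sum_{s<t}\ell_s(r_\pi)-\alpha\beta\,\mathbb E_\nu\log\pi\Big\}$.
> 2. Draw $x_t\sim\rho$ and $a_t,b_t\sim\pi_t(\cdot|x_t)$, and record $o_t$.

We first show that tuning cannot repair the other sign. The proof is in Appendix C.1.

**Proposition 1.** *Consider one prompt, two responses, uniform $\pi_{\rm ref}$ and $\beta\le1/8$. Let $\Pi$ be the convex hull of the optimal policies for the rewards $(1,0)$ and $(0,1)$. Run (1) with $\mathsf{sign}=+1$, where $\alpha\ge0$ and $\nu$ may be chosen in every round as arbitrary functions of the history. For one of these two rewards,*
$$\mathbb E[\mathsf{Regret}]=\Omega\big(\min\{T,e^{1/(8\beta)}\}\big).$$

**Why the other sign explores.** With one prompt and unrestricted $\Pi$, the first-order condition of Algorithm 1 is
$$\alpha\langle\pi_t-\nu,h\rangle=\sum_{s<t}\big(o_s-\sigma(\Delta_sr_t)\big)\Delta_sh\qquad\text{for all }h.\tag{2}$$
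Thus response $y$ starts with a budget $\alpha\nu(y)$, and its probability is its current budget divided by $\alpha$. Budget moves only along comparisons that have been made. Apart from noise, it moves from larger to smaller values of $u_t$. The most underestimated responses therefore keep their budget, continue to be sampled, and gain more.

Informally, for small $\beta$ and uniform $\pi_{\rm ref}$, each comparison transfers about half a unit from the loser to the winner. This resembles the Moran (1958) process and the compact genetic algorithm (Harik et al., 1999). The proofs do not use this approximation.

### 3.2 Mixture policies: theory

Here $\mathcal X$ and $\mathcal Y$ may be arbitrarily large.

**Assumption 2.** The class $\Pi$ is the convex hull of policies $\pi^1,\dots,\pi^d$ with $\|r_{\pi^i}\|_\infty\le C$. It contains $\pi^\star$, and $\nu=\frac1d\sum_i\pi^i$.

**Theorem 1.** *Under Assumptions 1 and 2, for any $\alpha>0$, Algorithm 1 satisfies with probability at least $1-\delta$*
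$$\mathsf{Regret}\lesssim d^2\Big(\alpha+\frac{T}{\alpha\beta}\Big)\log\frac{2dT}{\beta\delta}.$$
*In particular, $\alpha=\sqrt{T/\beta}$ gives regret $\widetilde O(d^2\sqrt{T/\beta})$.*

The proof is in Appendix A. The class in Proposition 1 satisfies Assumption 2 with $d=2$ and $C=1$. On that class, reversing the sign changes the dependence on $1/\beta$ from exponential to polynomial.

### 3.3 Tabular policies: theory

Now let $\mathcal X$ and $\mathcal Y$ be finite, with $K=|\mathcal Y|\ge2$, and let $\Pi$ contain all policies with full support. The update minimizes the convex function $\sum_{s<t}\ell_s(r)+\alpha\Psi(r)$ without constraints. For $\nu$ with full support, this function is coercive and strictly convex modulo shifts, so $\pi_t$ exists and is unique. Define
$$A=\frac1{\min_{x,y}\rho(x)\nu(y|x)},\qquad L=\log\frac{4A^2T}{\beta}.$$

**Theorem 2.** *Under Assumption 1, there is $C_0=e^{O(C)}$ such that for every $\alpha\ge C_0AL^3/\beta$, Algorithm 1 satisfies*
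$$\mathbb E[\mathsf{Regret}]\lesssim\alpha L^{19}.$$
*The smallest such $\alpha$ gives regret $\widetilde O(A/\beta)$. For one prompt and uniform $\nu$, this is $\widetilde O(K/\beta)$.*

The proof is in Appendix B, where we have not optimized the power of $L$. Boundedness of the iterates is proved along the way. For one prompt and uniform $\nu$, the algorithm is online DPO with $O(L^3)$ supervised copies of each response added to the data.

The next result, proved in Appendix C.2, shows that both rates are tight. Part (a) is a standard Assouad argument, included for completeness.

**Proposition 2.** *Consider one prompt, uniform $\pi_{\rm ref}$ and $C=2$. There are absolute constants $c,c_0>0$ for which the following hold.*

*(a) If $T\ge K/\beta^2$, every algorithm, even one that chooses $(a_t,b_t)$ freely, has $\mathbb E[\mathsf{Regret}]\ge cK/\beta$ for some $r^\star$.*

*(b) Fix $\nu$, and suppose that $T\ge A/\beta^2$ and $\beta L\le c_0$. For every $\alpha>0$, Algorithm 1 has $\mathbb E[\mathsf{Regret}]\ge cA/(\beta L)$ for some $r^\star$.*

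**Remark 1 (very small $\beta$).** Take one prompt and uniform $\nu$, and suppose that $\beta<\beta':=\sqrt{K/T}\le1$. Run Algorithm 1 with coefficient $\beta'$ and reference policy proportional to $\pi_{\rm ref}^{\beta/\beta'}$. Up to a constant, this adds $\beta'-\beta$ times the entropy to $J$, and Assumption 1 holds with $2C$. The regret for the original objective is therefore $\widetilde O(K/\beta')+T\beta'\log K=\widetilde O(\sqrt{KT})$.

**Remark 2 (the class matters).** These results do not carry over unchanged to log-linear policies. Take three responses with scalar features $-1,0,1$, true parameter $1$, uniform $\nu$ and $\beta\le1/2$. Let $\pi_{\rm ref}$ give each outer response probability $e^{-1/(2\beta)}$. By symmetry, Algorithm 1 plays $\pi_{\rm ref}$ until an outer response is drawn, losing at least $1/2$ per round.

## 4 Conclusion and Discussion

When a policy is compared with itself, the sign that VPO reserves for offline data is an efficient exploration method for mixture and tabular classes. In the bandit case it is minimax optimal up to logarithmic factors, while the optimistic sign can fail for exponentially long. It remains open which log-linear classes admit a good calibration policy, whether $\alpha$ can be chosen without knowing $T$, and what the true power of the logarithm in Theorem 2 is.

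## A Analysis for mixture policies

We write $\mathbb E_{\pi\otimes\pi'}$ for the expectation over $x\sim\rho$, $a\sim\pi(\cdot|x)$ and $b\sim\pi'(\cdot|x)$, with $\Delta h=h(x,a)-h(x,b)$. Two elementary facts are used here and in Appendix B.

**(F1)** Given the compared pair, the mean of $\ell_t(r^\star+h)-\ell_t(r^\star)$ is $k(\Delta_th)$, where $k(0)=k'(0)=0$ and $k''(v)=\sigma'(\Delta_tr^\star+v)\in(0,\frac14]$. Hence $k$ is convex, $k(v)\le v^2/8$, and $k(v)\gtrsim v^2$ for $|v|=O(C)$. Also, $|\ell_t(r+h)-\ell_t(r)|\le|\Delta_th|$.

**(F2)** Let $w_t=\pi^\star/\pi_t=e^{-u_t/\beta}$. Conditionally on any prompt,
$$\tfrac12\mathbb E_{\pi_t\otimes\pi_t}|\Delta u_t||\Delta w_t|=-\mathrm{Cov}_{\pi_t}(u_t,w_t)=\mathbb E_{\pi_t}u_t-\mathbb E_{\pi^\star}u_t\ge\mathbb E_{\pi_t}u_t .$$

### A.1 Proof of Theorem 1

Let $L_\delta=\log(2dT/(\beta\delta))$, $\eta=dL_\delta/(\alpha\beta)$ and $f(v)=\beta\log(1+\eta e^{-v/\beta})$. The function $f$ is positive, decreasing and 1-Lipschitz. Define
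$$X_s(u)=\ell_s(r^\star+u)-\ell_s(r^\star+u+f(u)),\qquad D_s(u)=\mathbb E_{\pi_s\otimes\pi_s}|\Delta u||\Delta f(u)|.$$

**Step 1: comparing with a mixture.** The policy $(\pi_t+\eta\pi^\star)/(1+\eta)$ lies in $\Pi$ and has implicit reward $r_t+f(u_t)-\beta\log(1+\eta)$. Optimality of $\pi_t$ gives
$$\sum_{s<t}X_s(u_t)+\alpha\,\mathbb E_\nu f(u_t)\le\alpha\beta\log(1+\eta)\le dL_\delta.\tag{3}$$

**Step 2: concentration.** Fix $u$ with $\|u\|_\infty\le2C+1$. For each pair, $\Delta f(u)=-\gamma\Delta u$ for some $\gamma\in[0,1]$. By (F1), the mean of $X_s(u)$ given the pair is
$$k(\Delta u)-k((1-\gamma)\Delta u)\ge\gamma k(\Delta u)\gtrsim|\Delta u||\Delta f(u)|.$$
Also $X_s(u)^2\le|\Delta_su||\Delta_sf(u)|\lesssim1$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, there are $\lambda,c\gtrsim1$ for which $\exp\big(\lambda\sum_{s<t}[cD_s(u)-X_s(u)]\big)$ is a supermartingale.

To cover $\Pi$, raise every mixture weight to at least $e^{-2C/\beta}/(2dT)$ and round it up to an integer power of $e^{-1/(2T)}$. This multiplies the mixture pointwise by a factor in $[1,e^{1/T}]$. The functions $\beta\log(\pi/\pi^\star)$, $\pi\in\Pi$, therefore have a $1/T$-net in sup norm with log-cardinality $\lesssim d\log(2dT/\beta)$.

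Both $X_s$ and $D_s$ are $O(C)$-Lipschitz in $u$. Ville's inequality and a union bound over the net give, with probability $1-\delta$,
$$c\sum_{s<t}D_s(u_t)-\sum_{s<t}X_s(u_t)\lesssim dL_\delta\qquad\text{for all }t\le T.$$
Adding (3), we obtain
$$\sum_{s<t}D_s(u_t)\lesssim dL_\delta,\qquad\mathbb E_\nu f(u_t)\lesssim\beta\eta.\tag{4}$$

**Step 3: coverage of $\pi^\star$.** We have $f(u_t)\ge\beta\log2$ wherever $w_t>1/\eta$, and $\pi^\star\le d\nu$. So (4) gives $\mathbb P_{\pi^\star}(w_t>1/\eta)\lesssim d\eta$.

Let $\bar w=\min\{w_t,1/\eta\}$. For each prompt,
$$|\mathrm{Cov}_{\pi_t}(u_t,w_t-\bar w)|\le4C\,\pi^\star(w_t>1/\eta\mid x),\qquad|\Delta f(u_t)|\ge\tfrac12\beta\eta|\Delta\bar w|.$$
Moreover $-\mathrm{Cov}_{\pi_t}(u_t,\bar w)=\frac12\mathbb E_{\pi_t\otimes\pi_t}|\Delta u_t||\Delta\bar w|$. Applying (F2) and averaging over prompts,
$$g_t\lesssim\frac{D_t(u_t)}{\beta\eta}+d\eta.\tag{5}$$

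**Step 4: finishing up.** Write $\pi_s=\sum_i\theta_{s,i}\pi^i$. Put $p_s^{ij}=\theta_{s,i}\theta_{s,j}$ and $H_t^{ij}=\mathbb E_{\pi^i\otimes\pi^j}|\Delta u_t||\Delta f(u_t)|\in[0,16C^2]$. Then $D_s(u_t)=\sum_{i,j}p_s^{ij}H_t^{ij}$, so (4) gives $(1+\sum_{s<t}p_s^{ij})H_t^{ij}\lesssim dL_\delta$. Therefore
$$\sum_tD_t(u_t)\lesssim dL_\delta\sum_{i,j}\sum_t\frac{p_t^{ij}}{1+\sum_{s<t}p_s^{ij}}\le2d^3L_\delta\log(1+T).$$
Summing (5) and substituting $\eta$ proves the theorem. ∎

## B Analysis for tabular policies

### B.1 Proof of Theorem 2

It suffices to treat one prompt. Indeed, the objective separates over prompts, with weight $\alpha\rho(x)$ at $x$, and this weight satisfies the one-prompt hypothesis. Given the prompt sequence, the visits to $x$ form a one-prompt run of length at most $T$. The expected regret is the sum of the expected regrets of these runs, and $\sum_x\alpha\rho(x)=\alpha$.

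So drop $x$, and note that $K\le A$ and $\pi_1=\nu$. Put $B=2C+2$ and $M_t(a,b)=\beta+u_t^+(a)+u_t^+(b)$, where $u^+$ is the positive part. Define
$$\kappa_t=\min_y\frac{\pi_t(y)}{\pi^\star(y)},\qquad G_t=\mathbb E_{\pi_t\otimes\pi_t}|\Delta u_t|,\qquad q_t=\mathbb E_{\pi_t\otimes\pi_t}\frac{(\Delta u_t)^2}{M_t}.$$
Let $\mu_t$ be a median of $u_t$ under $\pi_t$. Hidden constants do not depend on $C_0$.

The proof uses three lemmas, proved in Appendices B.2–B.4. The first says that probability flows into underestimated sets.

**Lemma 1.** *There are a constant $c_1\in(0,1]$ with $c_1\gtrsim1$ and an event $\mathcal E_1$ of probability at least $1-1/(2T)$ on which the following holds for all $t\le T+1$. We have $\|u_t\|_\infty\le B$. For all $\epsilon\in[\beta,B]$ and $v\ge\min u_t$, there is a set $S$ with $\{u_t\le v\}\subseteq S\subseteq\{u_t\le v+\epsilon\}$ and*
$$\pi_t(S)\ge\frac{\nu(S)}2+\frac{c_1\epsilon}{\alpha L}\sum_{s<t}\pi_s(S)\,\pi_s(u_t>v+\epsilon).\tag{6}$$

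To use (6), we must compare past policies with the present one. Define
$$n_1(\epsilon)=\Big\lceil\frac{24\alpha L}{c_1\epsilon}\Big\rceil,\qquad j_0=\lceil\log_2(4A)\rceil\le2L,\qquad n(\epsilon)=j_0n_1(\epsilon)\lesssim\frac{\alpha L^2}\epsilon.$$

**Lemma 2.** *On an event $\mathcal E\subseteq\mathcal E_1$ of probability at least $1-1/T$,*
$$\sum_{t\le T}|\ell_t(r_t)-\ell_t(r_{t+1})|\lesssim KL,\tag{7}$$
*and for all $s<t\le T$ with $t-s\le n(\beta)$,*
$$\mathsf{TV}(\pi_s,\pi_t)\lesssim\frac1\alpha\sum_{i=s}^{t-1}G_i+C_0^{-1/2}.\tag{8}$$

The last lemma bounds the total relative prediction error.

**Lemma 3.** *For every $\Lambda\ge4L$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_tq_t\Big]\lesssim\alpha\Lambda L+\frac{L^2}\Lambda\mathbb E[\mathsf{Regret}].$$

We work on $\mathcal E$ in Steps 1–4.

**Step 1: most rounds are quiet.** Let $\lambda=C_2L^4$, with $C_2\ge1$ chosen below. Put $\omega_t=\lambda q_t+g_t/\lambda$ and $W=\sum_t\omega_t$. Since $u_t^+\le u_t+\beta w_t$, we have $\mathbb E_{\pi_t\otimes\pi_t}M_t\le3\beta+2g_t$. The AM–GM inequality gives
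$$G_t\le\lambda q_t+\frac{3\beta+2g_t}{4\lambda}\le\omega_t+\frac\beta\lambda.\tag{9}$$
For $\epsilon\in[\beta,B]$, call round $t$ *$\epsilon$-quiet* if $t>n(\epsilon)$ and $\sum_{i=t-n(\epsilon)}^{t-1}\omega_i\le c_2\alpha$. Choose $c_2$ small and $C_0,C_2$ large, depending only on $C$. By (8) and (9), for such $t$ all policies in the window $[t-n(\epsilon),t]$ are within total variation $1/12$ of each other. Each $\omega_i$ appears in at most $n(\epsilon)$ of these sums, so
$$\#\{t\le T:\ t\text{ is not }\epsilon\text{-quiet}\}\le n(\epsilon)\Big(1+\frac W{c_2\alpha}\Big)\lesssim\frac{L^2(\alpha+W)}\epsilon.\tag{10}$$

**Step 2: underestimated mass doubles in a quiet window.** Let $t$ be $\epsilon$-quiet, write $n_1=n_1(\epsilon)$, and let $I_j=[t-n(\epsilon)+jn_1,\,t]$. For $\tau\in I_1$, the set $S$ of Lemma 1 at time $\tau$ satisfies
$$\pi_\tau(S)\ge6\min_{\tau-n_1\le s<\tau}\pi_s(S),\quad\text{provided that }\pi_s(u_\tau>v+\epsilon)\ge\tfrac14\text{ for these }s.\tag{11}$$

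*Claim (a): if $t$ is $\beta$-quiet, then $\kappa_t\ge1/(2e)$.*

We show by induction that $\kappa_\tau\ge\min\{1,2^j/A\}/(2e)$ for $\tau\in I_j$. Use Lemma 1 with $v=\min u_\tau$ and $\epsilon=\beta$. On $\{u_\tau\le v+\beta\}$ we have $\pi_\tau\le e\kappa_\tau\pi^\star$. Hence $e\kappa_\tau\ge\pi_\tau(S)\ge1/(2A)$, which is the case $j=0$.

Now let $\tau\in I_{j+1}$ with $\kappa_\tau<1/(2e)$. Then $\pi_\tau(u_\tau>v+\beta)\ge1/2$, so the proviso in (11) holds by Step 1. Thus $e\kappa_\tau\pi^\star(S)\ge6\pi^\star(S)\min_{s\in I_j}\kappa_s$. Since $6/e>2$, the induction continues. Taking $j=j_0$ proves the claim.

*Claim (b): if $t$ is $\epsilon$-quiet and $\beta L\le\epsilon\le B$, then $\mu_t\le5L\epsilon$.*

Suppose not, so that $\mu_t>(2j_0+2)\epsilon$. For $\tau\in I_0$, the set $\{\pi_\tau<\pi_t/2\}$ has $\pi_t$-mass at most $1/6$, and outside it $u_\tau\ge u_t-\beta$. So for all $s,\tau\in I_0$,
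$$\pi_s\big(u_\tau>(2j_0+1)\epsilon\big)\ge\tfrac12-\tfrac16-\tfrac1{12}=\tfrac14.$$
We show by induction on $j\le j_0$ that $\pi_\tau(u_\tau\le(2j+1)\epsilon)\ge2^j/(2A)$ for $\tau\in I_j$. Lemma 1 with $v=0\ge\min u_\tau$ gives the case $j=0$.

Let $\tau\in I_{j+1}$ and $s\in I_j$. Responses with $\pi_s(y)\ge e^{-L}$ satisfy $u_\tau(y)\le u_s(y)+\beta L$. The others have $\pi_s$-mass at most $Ke^{-L}\le1/(4A)$. Hence $\pi_s(u_\tau\le(2j+2)\epsilon)\ge2^j/(4A)$, and (11) with $v=(2j+2)\epsilon$ completes the induction. At $j=j_0$ we obtain a probability of at least $2$, a contradiction.

**Step 3: rounds with good coverage.** Suppose that $\kappa_t\ge1/(2e)$, so $w_t\le2e$. For a pair with $D=u_t(a)-u_t(b)\ge0$,
$$|\Delta w_t|=w_t(b)(1-e^{-D/\beta})\le\frac{2w_t(b)D}{\beta+D},\qquad M_t(a,b)\le(\beta+D)\Big(1+\frac{2u_t^+(b)}\beta\Big).$$
Moreover $w_t(b)(1+2u_t^+(b)/\beta)\le2e$. Hence $D|\Delta w_t|\le4eD^2/M_t$, and (F2) gives $g_t\le2e\,q_t$.

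**Step 4: the remaining rounds.** Let $\mathcal B=\{t\le T:\kappa_t<1/(2e)\}$. Since $\mu_t$ is a median, $G_t\ge\mathbb E_{\pi_t}(u_t-\mu_t)^+$. So $g_t\le\mu_t+\beta+\omega_t$ by (9), and
$$\sum_{t\in\mathcal B}g_t\le6\beta L^2|\mathcal B|+\int_{5\beta L^2\le v\le B}\#\{t:\mu_t>v\}\,dv+W.$$
Claim (a) and (10) give $|\mathcal B|\lesssim L^2(\alpha+W)/\beta$. Claim (b) and (10), with $\epsilon=v/(5L)$, give $\#\{t:\mu_t>v\}\lesssim L^3(\alpha+W)/v$. Together with Step 3,
$$\mathsf{Regret}\lesssim\sum_tq_t+L^4\Big(\alpha+\lambda\sum_tq_t+\frac{\mathsf{Regret}}\lambda\Big).$$
The hidden constant does not depend on $C_2$. Taking $C_2$ large absorbs the last term, so $\mathsf{Regret}\lesssim L^4\alpha+L^8\sum_tq_t$ on $\mathcal E$.

**Step 5: finishing up.** We always have
$$g_t\le\max_y\big(-\beta\log\pi^\star(y)\big)\le2C+\beta\log A\lesssim L.\tag{12}$$
So $\mathcal E^c$ contributes $\lesssim L$ to the expected regret. By Lemma 3,
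$$\mathbb E[\mathsf{Regret}]\lesssim\alpha\Lambda L^9+\frac{L^{10}}\Lambda\mathbb E[\mathsf{Regret}].$$
Taking $\Lambda$ to be a large multiple of $L^{10}$ proves the theorem. ∎

### B.2 Proof of Lemma 1

**Noise.** Let $\xi_s=o_s-\sigma(\Delta_sr^\star)$ and fix $h\in[0,1]^K$. Hoeffding's lemma and the bound $e^{-7z/8}\le1-z/2$ on $[0,1]$ give, conditionally on the past,
$$\mathbb E\exp\big(\pm\xi_s\Delta_sh-(\Delta_sh)^2\big)\le1-\mathrm{Var}_{\pi_s}(h).$$
The grid $\{0,1/T,\dots,1\}^K$ has at most $e^{kL}$ points with support size $k\ge1$. Apply Ville's inequality to each of them, with both signs, at level $e^{3kL}$. The total failure probability is at most $4e^{-2L}\le1/(2T)$. Rounding $h$ down to the grid changes the three sums below by at most $4$ in total. On the resulting event $\mathcal E_1$, for all $t\le T+1$ and $h\in[0,1]^K$,
$$\Big|\sum_{s<t}\xi_s\Delta_sh\Big|+\sum_{s<t}\mathrm{Var}_{\pi_s}(h)\le\sum_{s<t}(\Delta_sh)^2+5L|\mathrm{supp}\,h|.$$

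Let $c_\sigma=\sigma'(2C+B)$, so that $c_\sigma B\le1$. Suppose that $h$ is a nonincreasing $c_\sigma$-Lipschitz function of $u_t$ with values in $[0,c_\sigma B]$. Then $\sigma(\Delta_sr^\star)-\sigma(\Delta_sr_t)$ and $\Delta_sh$ never have opposite signs, and the former has magnitude at least $c_\sigma\min\{|\Delta_su_t|,B\}\ge|\Delta_sh|$. So (2) gives
$$\alpha\langle\pi_t-\nu,h\rangle\ge\sum_{s<t}\mathrm{Var}_{\pi_s}(h)-5L|\mathrm{supp}\,h|.\tag{13}$$
For nondecreasing functions of $u_t$, the same holds with $\pi_t$ and $\nu$ exchanged on the left.

**Choosing a level.** Let $N=\lceil10L\rceil$, $\gamma=\epsilon/N$, $S_j=\{u_t\le v+j\gamma\}$ and $m=\pi_t+\nu$. We have $1/A\le m(S_j)\le2$ and $(9/8)^N>2A$. So some $j<N$ satisfies $m(S_{j+1})\le\frac98m(S_j)$. Put $S=S_j$, $S'=S_{j+1}$ and
$$h=c_\sigma\min\{\gamma,\,(v+(j+1)\gamma-u_t)^+\}.$$
Then $h=c_\sigma\gamma$ on $S$ and $h=0$ outside $S'$. Hence $|\mathrm{supp}\,h|\le\frac98Am(S)$ and $\mathrm{Var}_{\pi_s}(h)\ge c_\sigma^2\gamma^2\pi_s(S)\pi_s(u_t>v+\epsilon)$. Dividing (13) by $\alpha c_\sigma\gamma$,
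$$\pi_t(S')-\nu(S)\ge\frac{c_\sigma\gamma}\alpha\sum_{s<t}\pi_s(S)\pi_s(u_t>v+\epsilon)-\frac{6AL}{\alpha c_\sigma\gamma}m(S).$$
For large $C_0$, the subtracted term is at most $m(S)/8$. Also $\pi_t(S')\le\pi_t(S)+m(S)/8$. So $\frac54\pi_t(S)-\frac34\nu(S)$ is at least the first term on the right, which proves (6).

**Boundedness.** Take $v=\min u_t$ and $\epsilon=\beta$. Some $y\in S$ has $\pi_t(y)\ge\nu(y)/2$, so
$$\min u_t\ge u_t(y)-\beta\ge u_1(y)-2\beta\ge-B.$$
The mirrored argument gives a nonempty $S\subseteq\{u_t\ge\max u_t-\beta\}$ with $\nu(S)\ge\pi_t(S)/2$. Hence $\max u_t\le B$. ∎

### B.3 Proof of Lemma 2

**Proof of (7).** Work on $\mathcal E_1$ and let $\zeta=r_t-r_{t+1}$. The objective of round $t+1$ has gradient $\nabla\ell_t(r_t)$ at $r_t$ and gradient $0$ at $r_{t+1}$. Both points have sup norm at most $C+B$, and $\Psi$ is convex. Hence
$$\sum_{s\le t}(\Delta_s\zeta)^2\lesssim\langle\nabla\ell_t(r_t),\zeta\rangle\le|\Delta_t\zeta|.$$
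Let $\phi_s=\mathbf 1_{a_s}-\mathbf 1_{b_s}$, $\Sigma_t=(KT)^{-1}I+\sum_{s\le t}\phi_s\phi_s^\top$ and $\tau_t=\phi_t^\top\Sigma_t^{-1}\phi_t$. Cauchy–Schwarz gives $(\Delta_t\zeta)^2\lesssim\tau_t(|\Delta_t\zeta|+1/T)$, so $|\Delta_t\zeta|\lesssim\tau_t+1/T$. Finally, $1-\tau_t=\det\Sigma_{t-1}/\det\Sigma_t$, so $\sum_t\tau_t\le K\log(1+2T^2)$. Now (7) follows from (F1).

**A perturbed problem.** We detect movement of the policy through the optimal value of a perturbed objective. Let $\theta=\sqrt{K\beta/(\alpha L)}$ and $h=\theta\mathbf 1_Y$ for a set $Y\subseteq\mathcal Y$. Define
$$V_t(h)=\min_r\Big\{\sum_{s<t}\ell_s(r)+\alpha J^\star(r+h)-\alpha\langle\nu,r\rangle\Big\}.$$
Let $r_t^h$ be the minimizer with $J^\star(r_t^h+h)=0$. It is determined by the first $t-1$ rounds. We have
$$0\le V_t(h)-V_t(0)-\alpha\langle\pi_t,h\rangle\le\frac{\alpha\theta^2}{8\beta}.\tag{14}$$
The lower bound holds because the objective is jointly convex in $(r,h)$, with gradient $(0,\alpha\pi_t)$ at $(r_t,0)$. The upper bound follows by substituting $r=r_t$ and using Hoeffding's lemma. Directly from the definition,
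$$V_{i+1}(h)\le V_i(h)+\ell_i(r_i^h),\qquad V_{i+1}(0)\ge V_i(0)+\ell_i(r_{i+1}).\tag{15}$$

**A maximum principle.** We claim that $\zeta=r_t^h-r_t$ takes values in $[-\theta,0]$. The perturbed problem satisfies (2) with $r_t^h$ in place of $r_t$ and $\pi^h=\pi_te^{(\zeta+h)/\beta}$ in place of $\pi_t$. Subtract the two conditions and test on the indicator of $S=\arg\max\zeta$:
$$\alpha\big(\pi_t(S)-\pi^h(S)\big)=\sum_{s<t}\big(\sigma(\Delta_sr_t+\Delta_s\zeta)-\sigma(\Delta_sr_t)\big)\Delta_s\mathbf 1_S\ge0.$$
Hence $\zeta+h\le0$ somewhere on $S$, so $\max\zeta\le0$. The same argument on $\arg\min\zeta$ gives $\min\zeta\ge-\theta$.

**Proof of (8).** The variables $Z_i=\ell_i(r_i^h)-\ell_i(r_i)$ therefore satisfy $|Z_i|\le\theta$. By (F1), their conditional means are at most $\theta G_i/4+\theta^2/8$. Apply Azuma's inequality with a union bound over $Y$, $s$ and $t$. With probability $1-1/(2T)$, every sum $\sum_{i=s}^{t-1}Z_i$ exceeds the sum of its conditional means by at most
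$$O\big(\theta\sqrt{(t-s)KL}\big)=O\big((t-s)\theta^2+KL\big).$$
Let $\mathcal E$ be the intersection of this event with $\mathcal E_1$. Combining (14), (15) and (7),
$$\alpha\theta\big(\pi_t(Y)-\pi_s(Y)\big)\lesssim\theta\sum_{i=s}^{t-1}G_i+\Big(\frac\alpha\beta+t-s\Big)\theta^2+KL.$$
Divide by $\alpha\theta$ and use $t-s\lesssim\alpha L^2/\beta$. The last two terms become $\lesssim\sqrt{KL^3/(\alpha\beta)}\le C_0^{-1/2}$. Maximizing over $Y$ gives (8). ∎

### B.4 Proof of Lemma 3

Comparing the iterates with $r^\star$ would cost order $\alpha$ in the regularizer, which is too large by a factor $1/\beta$. We compare them instead with a reward whose large gaps are compressed logarithmically.

**The comparator.** Let $U=\beta\Lambda$, $z^\star=-\beta\log\pi^\star$ and $z_t=-\beta\log\pi_t$, so that $z^\star=u_t+z_t$. Define
$$\psi(z)=\int_0^z\min\{1,U/v\}\,dv,\qquad\bar r=r^\star+z^\star-\psi(z^\star).$$
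By (12), $0\le z^\star\lesssim L$ and $0\le\psi(z^\star)\lesssim UL$. The optimal policy $\bar\pi$ for $\bar r$ is proportional to $e^{-\psi(z^\star)/\beta}$. Therefore
$$\Psi(\bar r)-\Psi(r_1)=\beta\,\mathsf{KL}(\nu\|\bar\pi)\le\max\psi(z^\star)+\beta\log K\lesssim UL.$$
Summing the second inequality in (15) gives
$$\alpha\Psi(r_1)+\sum_t\ell_t(r_{t+1})\le V_{T+1}(0)\le\alpha\Psi(\bar r)+\sum_t\ell_t(\bar r).$$
With (7), this yields $\sum_t[\ell_t(r_t)-\ell_t(\bar r)]\lesssim\alpha UL$ on $\mathcal E$.

Let $\chi_t=\mathbf 1\{\|u_t\|_\infty\le B\}$. It is determined before round $t$ and equals $1$ on $\mathcal E$. Since $\chi_t|\ell_t(r_t)-\ell_t(\bar r)|\lesssim L$ and $\mathbb P(\mathcal E^c)\le1/T$,
$$\mathbb E\sum_t\chi_t\big[\ell_t(r_t)-\ell_t(\bar r)\big]\lesssim\alpha UL.\tag{16}$$

**One comparison.** Suppose that $\chi_t=1$ and fix a pair $(a,b)$. Let $\gamma\in(0,1]$ be the slope of the chord of $\psi$ between $z^\star(a)$ and $z^\star(b)$, with $\gamma=1$ if they are equal. Then $\Delta(\bar r-r^\star)=(1-\gamma)(\Delta u_t+\Delta z_t)$. This is a convex combination of $\Delta u_t$ and $(1-\gamma)\Delta z_t/\gamma$, with weights $1-\gamma$ and $\gamma$. By (F1), the mean of $\ell_t(r_t)-\ell_t(\bar r)$ given the pair is at least
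$$\gamma k(\Delta u_t)-\frac{(\Delta z_t)^2}{8\gamma}\mathbf 1\{\gamma<1\}.\tag{17}$$

Call the pair *typical* if $z_t(a),z_t(b)\le2\beta L$, and note that $2\beta L\le U/2$. For a typical pair,
$$\gamma\ge\frac U{\max\{U,z^\star(a),z^\star(b)\}}\ge\frac U{U+u_t^+(a)+u_t^+(b)}\ge\frac\beta{M_t(a,b)}.$$
So the first term of (17) is $\gtrsim\beta(\Delta u_t)^2/M_t$.

If $\gamma<1$, the larger of the two values of $z^\star$, say $z^\star(a)$, exceeds $U$. Then $u_t(a)\ge z^\star(a)/2\ge\beta$ and $1/\gamma\le2u_t(a)/U$. The subtracted term in (17) is thus at most $(\beta^2L^2/U)\,u_t(a)\mathbf 1\{u_t(a)\ge\beta\}$.

To average this, write $g_t=\mathbb E_{\pi_t}[u_t+\beta(e^{-u_t/\beta}-1)]$. The integrand is nonnegative, and it is at least $u_t/e$ when $u_t\ge\beta$. Hence $\mathbb E_{\pi_t}[u_t\mathbf 1\{u_t\ge\beta\}]\le e\,g_t$.

**Summation.** A pair is atypical with probability at most $2Ke^{-2L}\le1/T$. Atypical pairs therefore contribute $\lesssim L$ in absolute value, both to the left side of (16) and to $\beta\,\mathbb E\sum_t\chi_tq_t$. We conclude that
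$$\beta\,\mathbb E\sum_t\chi_tq_t\lesssim\alpha UL+\frac{\beta^2L^2}U\,\mathbb E[\mathsf{Regret}].$$
Dividing by $\beta$ proves the lemma. ∎

## C Analysis of the lower bounds

Call a comparison *informative* if $a_t\ne b_t$. The other comparisons add only constants to the objective.

### C.1 Proof of Proposition 1

Parameterize $\Pi$ by $v=r_\pi(1)-r_\pi(2)\in[-1,1]$. Up to a constant, $\Psi(v)=\beta\log(1+e^{v/\beta})-\nu(1)v$. For every $\nu$,
$$\tfrac34\Psi(1)+\tfrac14\Psi(-1)\ge\tfrac14,\qquad\Psi(v)\le|v|+\beta\log2\le\tfrac14\quad\text{when }|v|\le\tfrac18.$$
Suppose that exactly one informative comparison has occurred, won by response 1 (the other case is symmetric). Its loss $\ell(v)=\log(1+e^{-v})$ exceeds $0.63$ for $|v|\le1/8$, while $\frac34\ell(1)+\frac14\ell(-1)<0.57$. So for any $\alpha\ge0$, every minimizer of $\ell-\alpha\Psi$ has $|v|>1/8$. The next comparison is then informative with probability at most $2e^{-1/(8\beta)}$.

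Let $T_0=\min\{T,\lceil e^{1/(8\beta)}/4\rceil\}$. Under either reward, with probability at least $1/2$, at most one of the first $T_0$ comparisons is informative. On that event, the likelihood ratio between the two rewards lies in $[1/e,e]$. The gaps of any policy under the two rewards sum to at least $1-2\beta\log2>0.8$. The two expected regrets therefore sum to at least $0.4\,T_0/e$. ∎

### C.2 Proof of Proposition 2

**Part (a).** Let $m=\lfloor K/2\rfloor$ and draw $v$ uniformly from $\{\pm1\}^m$. Give responses $2i-1$ and $2i$ the rewards $\beta v_i$ and $-\beta v_i$, and give any remaining response reward $0$. Then $v_i(\pi^\star(2i-1)-\pi^\star(2i))\ge1/(2K)$.

Flipping $v_i$ changes the law of a comparison by at most $2\beta^2$ in KL divergence, and only if the comparison involves pair $i$. Each comparison involves at most two pairs. After at most $m/(8\beta^2)$ rounds, the divergence between histories, averaged over $i$, is at most $1/2$.

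By Pinsker's inequality, the sign of $\pi_t(2i-1)-\pi_t(2i)$ then differs from $v_i$ for at least $m/4$ indices in expectation. Hence $\mathbb E\|\pi_t-\pi^\star\|_1\ge m/(8K)\ge1/24$, and $\mathbb Eg_t=\Omega(\beta)$ by Pinsker's inequality again. Summing over these rounds gives $\Omega(K/\beta)$.

**Part (b).** Let $y$ be a response with $\nu(y)=1/A$.

*Case 1: $\alpha\ge A/(\beta L)$.* Take the reward $\mathbf 1_y$, whose optimal value is at least $1-\beta\log K\ge7/8$. By (2), the value of $\pi_t$ is at most $\pi_t(y)\le\frac12+(t-1)/\alpha$. So $g_t\ge1/8$ whenever $t-1\le\alpha/4$. The regret is at least $\min\{T,\alpha/4\}/8$, as required.

*Case 2: $\alpha<A/(\beta L)$.* Take the reward $\beta\log(K-1)\mathbf 1_y$, so that $\pi^\star(y)=1/2$. Let $n=\lfloor(\beta L)^{-2}\rfloor$, which is large when $c_0$ is small. The outcomes of the informative comparisons involving $y$ can be drawn in advance as an i.i.d. sequence, with winning probability in $[\frac12,\frac12+\frac1{4\sqrt n}]$. By the Berry–Esseen theorem, with probability at least an absolute constant $p>0$, the first $n$ outcomes contain at most $n/2-3\sqrt n$ wins.

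Suppose that this happens and that exactly $n$ such comparisons precede round $t$. We have $\alpha/A\le2\sqrt n$, and $\sigma(r_t(y)-r_t(b))\ge\frac12+\frac\beta4\log\pi_t(y)$ for all $b$. So (2) with $h=\mathbf 1_y$ gives
$$0\le\alpha\pi_t(y)\le2\sqrt n-3\sqrt n+\frac{n\beta}4\log\frac1{\pi_t(y)}.$$
Hence $\pi_t(y)\le e^{-4L}$, and a further such comparison occurs with conditional probability at most $2Te^{-4L}\le1/2$. With probability at least $p/2$, therefore, $y$ takes part in at most $n$ informative comparisons in total.

A round with $\pi_t(y)\in[\frac14,\frac34]$ produces such a comparison with probability at least $3/8$. The expected number of these rounds up to the $(n+1)$-th such comparison is thus at most $3(n+1)$. Every round with $\pi_t(y)\notin[\frac14,\frac34]$ has $g_t\ge\beta/8$ by Pinsker's inequality. Hence
$$\mathbb E[\mathsf{Regret}]\ge\frac\beta8\Big(\frac{pT}2-3(n+1)\Big).$$
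Finally, $T\ge nL^2$ and $L\ge\log(1/c_0)$. For small $c_0$, the right side is $\Omega(\beta T)=\Omega(A/\beta)$. ∎
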